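# A Simpler Proof of Local Convergence for a One-Parameter Family of Methods in a Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Behl, Argyros and Alharbi gave a local convergence theorem for the multi-step methods of Xiao and Yin, under generalized continuity conditions on the first derivative. Their proof compares each corrector substep with a fresh Newton step. We replace these comparisons by one linear identity, so that only the two operators inverted by the method need to be inverted in the proof. With evident misprints corrected, the hypotheses and the radius are unchanged, and every admissible parameter $\alpha$ is covered. This includes $\alpha<1/2$, where the earlier proof has a gap. For $0<\alpha<1/3$ or $1/2\le\alpha\le1$, the identity also gives a radius independent of the number of substeps. Finally, we observe that the hypotheses of the accompanying semilocal theorem, with its published recursion, force the starting point to be a solution.

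**Keywords:** multi-step method; local convergence; Banach space; generalized continuity

**MSC:** 65J15; 47J25; 49M15

## 1. Introduction

Nonlinear models often lead to an equation

$$\Delta(x)=0,\tag{1}$$

where $\Delta:\Phi\subseteq\mathbb M_1\to\mathbb M_2$ is a Fréchet differentiable map between Banach spaces. A solution $\xi^*$ is usually approximated by Newton's method or by a faster variant. For $\alpha\in\mathbb R\setminus\{0\}$ and $k\ge1$, the variant studied in [1], due to Xiao and Yin [2], is

$$\begin{aligned}
y_\sigma&=x_\sigma-\alpha\Delta'(x_\sigma)^{-1}\Delta(x_\sigma),\\
z_\sigma^{(1)}&=x_\sigma-A_\sigma^{-1}\Delta(x_\sigma),\\
z_\sigma^{(i+1)}&=z_\sigma^{(i)}-B_\sigma\Delta(z_\sigma^{(i)})\quad(1\le i\le k),\qquad x_{\sigma+1}=z_\sigma^{(k+1)},
\end{aligned}\tag{2}$$

where

$$A_\sigma=\Delta'(x_\sigma)+\tfrac1{2\alpha}\big(\Delta'(y_\sigma)-\Delta'(x_\sigma)\big),\qquad B_\sigma=2A_\sigma^{-1}-\Delta'(x_\sigma)^{-1}.$$

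We call the substeps containing $B_\sigma$ *correctors*.

The analysis in [2] uses Taylor expansions in $\mathbb R^m$. Behl, Argyros and Alharbi [1, Theorem 1] give a radius of convergence in Banach spaces from conditions on $\Delta'$ alone. Related multi-step methods are treated in [3,4], but we know of no other proof of that theorem.

### 1.1. Motivation

- $(L_1)$ At each corrector, the proof in [1] adds and subtracts a Newton step at $z_\sigma^{(i)}$. It must then invert $\Delta'(z_\sigma^{(i)})$, which does not occur in (2), estimate a new Newton remainder, and expand two differences of inverses.
- $(L_2)$ The last quotient in estimate (20) of [1] omits the factor $1/(2|\alpha|)$ coming from $A_\sigma-\Delta'(x_\sigma)$. This is harmless for $|\alpha|\ge1/2$. For small $\alpha$, the estimate can be false (Example 1).

### 1.2. Novelty

- $(L_1)'$ All correctors are estimated from identity (6) below. No auxiliary Newton step or further inverse is needed.
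- $(L_2)'$ The resulting short argument covers $\alpha\ge1/3$, which is already more than the proof in [1] covers. For smaller $\alpha$, the same identity and a scalar inequality show that a corrector cannot increase the error. Thus the theorem holds with its published radius.

The first two substeps are estimated as in [1]. Multiplying an error by the approximate derivative and applying the mean value inequality is a standard device for Newton-like methods [5,6]. Our normalization is the usual affine invariance [7].

Section 2 contains the proof. The semilocal theorem is discussed in Section 3, and examples and conclusions follow in Sections 4 and 5.

## 2. Local Analysis

Let $\xi^*\in\Phi$ solve (1), and put $b=1/(2|\alpha|)$. Open and closed balls are written $S(\cdot,\cdot)$ and $S[\cdot,\cdot]$. In abbreviated notation, the conditions of [1] are as follows.

- $(H_1)$ The function $\aleph_0:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $\aleph_0(t)=1$ has a least positive root $\rho_0$.

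- $(H_2)$ The function $\aleph:[0,\rho_0)\to[0,\infty)$ is continuous and nondecreasing. With
$$n(t)=\int_0^1\aleph(\omega t)\,d\omega,\qquad \mu(t)=1+\int_0^1\aleph_0(\omega t)\,d\omega,\qquad h_0(t)=\frac{n(t)+|1-\alpha|\mu(t)}{1-\aleph_0(t)},$$
the equation $h_0(t)=1$ has a least positive root $r_0$.

Once $h_j$ has been defined, put $t_j=h_j(t)t$, and let $w_j$ be either $\aleph(t+t_j)$ or $\aleph_0(t)+\aleph_0(t_j)$.

- $(H_3)$ With $P(t)=bw_0+\aleph_0(t)$, the equation $P(t)=1$ has a least positive root $\rho_1<\rho_0$.

- $(H_4)$ For $1\le j\le k+1$, the equation $h_j(t)=1$ has a least positive root $r_j<\rho_1$, where
$$h_1(t)=\frac{n(t)}{1-\aleph_0(t)}+\frac{bw_0\,\mu(t)}{(1-\aleph_0(t))(1-P(t))},\qquad h_{i+1}=K_ih_i\quad(1\le i\le k),$$
$$K_i(t)=\frac{n(t_i)}{1-\aleph_0(t_i)}+\left(\frac{bw_0+w_i}{1-\aleph_0(t_i)}+\frac{w_0}{1-\aleph_0(t)}\right)\frac{\mu(t_i)}{1-P(t)}.$$
Put $r=\min\{r_0,\dots,r_{k+1}\}$.

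- $(H_5)$ For some invertible bounded linear operator $\gamma:\mathbb M_1\to\mathbb M_2$ and all $u\in\Phi$,
$$\|\gamma^{-1}(\Delta'(u)-\gamma)\|\le\aleph_0(\|u-\xi^*\|).$$

- $(H_6)$ For $u,u'\in\Phi\cap S(\xi^*,\rho_0)$, whenever the right side is defined,
$$\|\gamma^{-1}(\Delta'(u)-\Delta'(u'))\|\le\aleph(\|u-u'\|).$$

- $(H_7)$ $S[\xi^*,r]\subset\Phi$.

**Remark 1.**

(i) Our $w_0$ and $w_i$ are the functions $\tilde\aleph$ and $\tilde w_i$ of [1]. We restore the primes missing from $(H_6)$ there, and read the first coefficient of $w_0$ in $K_i$ as $1/(2|\alpha|)$. The proof in [1] requires both readings. We do not insert the factor discussed in $(L_2)$.

(ii) Each scalar function is considered on the initial interval where it is defined with positive denominators. It is nondecreasing there. Hence, as also recorded in [1],

$$\aleph_0(t)<1,\qquad P(t)<1,\qquad h_j(t)<1\qquad(0<t<r,\ \ 0\le j\le k+1).\tag{3}$$

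We use two textbook facts.

- *Neumann series.* If $\|T-I\|\le p<1$, then $T$ is invertible and $\|T^{-1}\|\le1/(1-p)$.
- *Mean value inequality* [8, Section 8.5]. If $T$ is bounded and linear, $\varphi$ is continuous, and $\|\Delta'(\omega z)-T\|\le\varphi(\omega)$ for $0\le\omega\le1$, then $\|\Delta(z)-\Delta(0)-Tz\|\le\|z\|\int_0^1\varphi(\omega)\,d\omega$.

**Theorem 1.** *Assume $(H_1)$–$(H_7)$, and let $0<t=\|x_0-\xi^*\|<r$. Then all iterates of (2) are well defined and lie in $S[\xi^*,t]$, and*

$$\|x_{\sigma+1}-\xi^*\|\le q\|x_\sigma-\xi^*\|,\qquad q=\max\{h_1(t),h_{k+1}(t)\}<1.$$

*In particular, $x_\sigma\to\xi^*$.*

**Proof.** Replacing $\Delta$ by $\gamma^{-1}\Delta(\xi^*+\cdot)$ only translates the iterates, so assume $\xi^*=0$ and $\gamma=I$. Evaluate $P,h_j,w_j,K_i$ at the fixed number $t$, and put

$$s=1-\aleph_0(t),\qquad N=n(t)/s,\qquad g=\mu(t)/s\ge1.$$

By (3), $h_0=N+|1-\alpha|g<1$, so $\alpha>0$. By $(H_5)$ or $(H_6)$,

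$$\|\Delta'(u)-\Delta'(u')\|\le w_j\qquad\text{if }\|u\|\le t,\ \|u'\|\le t_j.\tag{4}$$

It suffices to follow one cycle of (2) from an arbitrary $x\in S[0,t]$, so we drop the index $\sigma$. The operator $J=\Delta'(x)$ is invertible, with $\|J^{-1}\|\le1/s$. The mean value inequality gives

$$\|\Delta(x)-Jx\|\le n(t)\|x\|,\qquad \|\Delta(z)-z\|\le(\mu(\|z\|)-1)\|z\|\quad(\|z\|\le t).\tag{5}$$

Thus $v=J^{-1}\Delta(x)$ satisfies $\|x-v\|\le N\|x\|$ and $\|v\|\le g\|x\|$, whence

$$\|y\|=\|(x-v)+(1-\alpha)v\|\le h_0\|x\|.$$

Put $H=\Delta'(y)-J$, so that $A=J+bH$. By (4), $\|H\|\le w_0$. Therefore $\|A-I\|\le P$, $\|A^{-1}\|\le1/(1-P)$, and

$$\|z^{(1)}\|=\|(x-v)+bA^{-1}Hv\|\le h_1\|x\|.$$

Since $A=\Delta'(y)+(b-1)H$ and $AB=I-bHJ^{-1}$, every corrector $z^+=z-B\Delta(z)$ satisfies

$$Az^+=\big[\Delta'(y)z-\Delta(z)\big]+H\big[(b-1)z+bJ^{-1}\Delta(z)\big].\tag{6}$$

*Case 1: $\alpha\ge1/3$.* Put $g_i=\mu(t_i)/s\in[1,g]$. Then

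$$|b-1|+bg_i\le b+g_i.$$

Indeed, if $b\le1$, the left side is at most $g_i$. If $1<b\le3/2$, then $g_i<1/(1-\alpha)<2$, so $(b-1)g_i\le1$.

For $\|z\|\le t_i$, the mean value inequality and (4) bound the first bracket in (6) by $w_i\|z\|$. Using (5) for the second bracket, we get

$$\|z^+\|\le\frac{w_i+w_0(b+g_i)}{1-P}\,\|z\|\le K_i\|z\|.$$

By induction, $\|z^{(i)}\|\le h_i\|x\|$ for $1\le i\le k+1$, which proves the theorem in this case.

*Case 2: $\alpha<1/3$.* It suffices to prove $\|z^+\|\le\|z\|$ for $\|z\|\le t$. Put $e=g-1$ and $D=\|H\|/s$. By $(H_5)$ and (5), the first bracket in (6) has norm at most $(\aleph_0(t)+\mu(t)-1)\|z\|=se\|z\|$. Also $\|A-I\|\le\aleph_0(t)+(b-1)\|H\|<1$. Hence

$$\big(1-(b-1)D\big)\|z^+\|\le\big(e+(b-1+bg)D\big)\|z\|,$$

with a positive coefficient on the left. The coefficient on the right is no larger exactly when

$$(3+e-4\alpha)D\le2\alpha(1-e).\tag{7}$$

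To prove (7), note that $\|y-x\|\le\lambda t$, where $\lambda=\alpha g<\alpha/(1-\alpha)<1/2$. By $(H_6)$, $\|H\|\le\aleph(\omega t)$ for $\lambda\le\omega\le1$. For $0\le\omega\le\lambda$, splitting the segment $[x,y]$ gives $\|H\|\le\aleph(\omega t)+\aleph((\lambda-\omega)t)$. Integrating these bounds and using $h_0<1$, we obtain

$$(2-\lambda)D\le2N<2\alpha-2(1-\alpha)e.$$

In particular $D<4\alpha/3$, so $(1+\alpha)D<2\alpha$. Moreover, $D\le2\aleph_0(t)/s\le2e$. Therefore

$$\begin{aligned}
(3+e-4\alpha)D&=(2-\lambda)D+(1-3\alpha)D+(1+\alpha)De\\
&\le2\alpha-2(1-\alpha)e+2(1-3\alpha)e+2\alpha e=2\alpha(1-e).\qquad\square
\end{aligned}$$

**Remark 2.** One could instead repair $(L_2)$ by changing the hypothesis, replacing $w_0/(1-\aleph_0(t))$ in $K_i$ by $bw_0/(1-\aleph_0(t))$. That version of the theorem needs no cases. Identity (6) can be written

$$Az^+=[Jz-\Delta(z)]+bH[z+J^{-1}\Delta(z)],$$

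so for $\|z\|\le t_i$,

$$\|z^+\|\le\frac{w_i+bw_0(1+g_i)}{1-P}\|z\|\le K_i\|z\|.$$

For two ranges of the parameter, most of $(H_4)$ can be discarded.

**Proposition 1.** *Let $0<\alpha<1/3$ or $1/2\le\alpha\le1$. Assume $(H_1)$–$(H_7)$ with the conditions on $h_2,\dots,h_{k+1}$ deleted and with $r=\min\{r_0,r_1\}$. Then, for every $k$, the conclusion of Theorem 1 holds for $0<t=\|x_0-\xi^*\|<r$ with $q=h_1(t)$.*

**Proof.** Only Case 1 used the deleted conditions, so we may assume $1/2\le b\le1$. Again it suffices to show $\|z^+\|\le\|z\|$ for $\|z\|\le t$.

The operator $A$ is a convex combination of $J$ and $\Delta'(y)$, so $\|A^{-1}\|\le1/s$. Since $\|y\|\le t_0$, inequality (4) and the mean value inequality bound the first bracket in (6) by $w_0\|z\|$. The second bracket equals $(2b-1)z-bJ^{-1}(Jz-\Delta(z))$. By $(H_5)$ and (5), its norm is at most $(2b-1+b(g-1))\|z\|$. Thus

$$\|z^+\|\le\frac{bw_0(1+g)}{s}\|z\|.$$

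Finally, $h_1=N+gbw_0/(s-bw_0)<1$ implies $bw_0(1+g)<s$. $\square$

## 3. Semilocal Analysis

Conditions $(E_1)$–$(E_6)$ of [1] involve nonnegative functions $v_0,v$ and an array $a_\sigma^{(m)}$, with limit $a^*$, generated by recursion (24) of that paper. As the recursion requires, we read its free initial value as $a_0^{(1)}$ (the indices are transposed in print), and $a_{\sigma+1}^{(0)}$ as the last entry of row $\sigma$.

Put $\eta_\sigma=a_\sigma^{(1)}-a_\sigma^{(0)}$. We need only the following parts of those conditions and of the recursion.

- (a) $a_0^{(0)}=0$ and $\|\Delta'(x_0)^{-1}\Delta(x_0)\|\le\eta_0$.
- (b) The array is bounded, and $v_0(a_\sigma^{(0)})<1$ for all $\sigma$.
- (c) Each increment after $\eta_0$ is a combination of earlier increments with nonnegative coefficients.
- (d) The last two formulas of the recursion give
$$\eta_{\sigma+1}=\frac{|\alpha|\,b_{\sigma+1}}{1-v_0(a_{\sigma+1}^{(0)})},\qquad b_{\sigma+1}\ge\frac{1+v_0(a_\sigma^{(0)})}{|\alpha|}\,\eta_\sigma.$$

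**Theorem 2.** *Under $(E_1)$–$(E_6)$ of [1], read as above, Equation (1) has a solution $\xi^*\in S[x_0,a^*]$ with $\|\xi^*-x_\sigma\|\le a^*-a_\sigma^{(k)}$ for all $\sigma$. In fact, $\xi^*=x_0$ and $a^*=0$.*

**Proof.** By (b)–(d), $\eta_{\sigma+1}\ge\eta_\sigma$, and hence $a_\sigma^{(1)}\ge(\sigma+1)\eta_0$. Boundedness forces $\eta_0=0$. By (a), $\Delta(x_0)=0$, so every iterate equals $x_0$. By (c), the whole array vanishes. $\square$

Thus [1, Theorem 2] is true but trivial. A useful semilocal criterion would need a different recursion, and we do not propose one here.

## 4. Numerical Illustrations

**Example 1.** We show that Case 2 cannot be replaced by the comparison with $h_i$ used in [1]. On $\mathbb R$, take

$$\Delta(u)=u+\frac{\sin(100\pi u)}{10^5\pi},\qquad \xi^*=0,\quad\gamma=1,\quad\alpha=0.01001,\quad k=1.$$

Let $\aleph_0(t)=10^{-3}+\max\{0,t-2\}$ and $\aleph=2\aleph_0$, and use the second form of $w_j$. On $[0,2]$ the scalar functions are constant:

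$$h_0\approx0.99397,\qquad P\approx0.10090,\qquad h_1\approx0.11334,\qquad h_2\approx0.01335.$$

The function $P$ reaches $1$ before $\rho_0$, and each $h_j$ tends to infinity at the end of its interval. Hence $(H_1)$–$(H_7)$ hold with $r>2$.

Starting from $x_0=1$, we find

$$y_0=0.99,\qquad A_0\approx0.90110,\qquad z_0^{(1)}\approx-0.10975,\qquad B_0\approx1.22051.$$

Since $\Delta(u)/u\ge0.999$ for $u\ne0$,

$$|z_0^{(2)}|\ge(0.999B_0-1)|z_0^{(1)}|>0.024>h_2(1)|x_0|.$$

So estimates (10) and (20) of [1] fail here, although the method converges by Theorem 1.

**Example 2.** Take $\aleph_0(t)=12t$, $\aleph(t)=24t$, $\alpha=1/2$ and the first form of $w_j$. For $k=2$, Table 1 of [1] gives $r_0\approx0.018518$, $r_1\approx0.0091788$ and the radius $0.0072646$. Proposition 1 gives the radius $r_1$, about 26% larger, for every $k$.

## 5. Conclusions

Under $(H_1)$–$(H_7)$, local convergence of (2) follows from the Neumann series, the mean value inequality and identity (6). The auxiliary Newton steps of [1] are unnecessary, and the published radius remains valid where the earlier estimates fail. For $0<\alpha<1/3$ or $1/2\le\alpha\le1$, the radius $\min\{r_0,r_1\}$ serves for any number of correctors.
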